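# A Short Proof of Full-Order Safety for CoRE-MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** CoRE-MPC, due to Pabon, Köhler, Kasichainula, and Pavone, controls a high-dimensional nonlinear system by planning with a reduced-order model and two error radii. Its main theorem assumes valid error and constraint bounds, terminal ingredients, a bound on the initial error, and initial feasibility. It concludes that the scheme stays feasible and that the full-order system obeys its constraints. The known proof relies on Dini derivatives, a comparison theorem for quasimonotone systems, and a continuation argument. We prove the theorem under the same assumptions without any of the three. The idea is to saturate both errors at their radii inside the full-order vector field. Each error bound then follows by integrating one scalar inequality, so the saturation is never active and the saturated trajectory is the true one. Beyond calculus, we use only existence and uniqueness for ordinary differential equations. The argument also gives existence of the closed-loop trajectory for all time and, for nonnegative radii, covers radius-dependent bounds that need not be monotone.

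## I. Introduction

Model predictive control (MPC) with a reduced-order model (ROM) optimizes over a few coordinates, whereas the constraints concern the whole state. A safety guarantee therefore needs a tube around the ROM prediction that provably contains the full-order trajectory. Once such a tube is available, the closed-loop analysis is routine.

For linear systems, tubes of this kind are constructed in, e.g., [1], [2]. For nonlinear systems reduced to an invariant manifold, Alora et al. [3] bound the errors along and off the manifold by two radii. Their estimates are coupled in one direction only and can be proved one after the other. CoRE-MPC, introduced by Pabon et al. [4], drops the invariance requirement. This makes the estimates circular in two ways: each error bound requires the other, and the rates in both are valid only while the errors are small. In [4], the first circularity is resolved by a vector comparison theorem [5, Cor. 1.7.1] and the second by a continuation argument. We know of no other proof.

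*Contribution:* We remove both circularities with one construction. The full-order vector field is evaluated at saturated errors, which lie within the radii by definition.

- **Error bound:** Under the rate bounds of [4], its error certificate follows from two successive scalar estimates (Thm. 1). The same proof covers radius-dependent bounds with nonnegative radii (Cor. 2).
- **Theoretical guarantees:** Under the hypotheses of [4, Thm. 5], we obtain recursive feasibility and full-order constraint satisfaction, as well as existence of the closed-loop trajectory for all time (Thm. 5).

Truncating a vector field and then showing that the truncation is inactive is a classical device from the theory of lower and upper solutions. Its radial form belongs to the method of solution tubes of Frigon [6] and Mirandette [7]; see [8, Thm. 3.3] for an instance and [9] for more general regions. Invariance of a product set is also checked one factor at a time in [10], by means of tangent cones. Our contribution is to apply the truncation to the two reduction errors in turn. The controller, the rate bounds, and the three-term splitting of the error drift are those of [4], and the shifted-plan argument is standard [3], [11].

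*Outline:* Section II gives the setting, Section III proves the error certificate, Section IV deduces the closed-loop theorem, and Section V compares the proofs. Theorems 1 and 5 and Corollary 2 carry the numbers of their counterparts in [4].

*Notation:* Norms and inner products are Euclidean, matrix norms are induced, and vector inequalities are read entry by entry. We write $D\Phi$ for the Jacobian of $\Phi$. Inputs and disturbances are measurable, which includes the piecewise continuous case. Solutions are absolutely continuous and satisfy their differential equations almost everywhere (a.e.).

## II. Problem Formulation

We work in the setting of [4]. The plant is the full-order model (FOM)

$$\dot x=F(x,u)+d,\qquad \|d(t)\|\le\bar d, \tag{1}$$

where $x\in\mathbb R^N$, $u\in\mathbb R^m$, and $F$ is $C^1$. For a compact set $\mathcal U$ and a $C^1$ map $h=(h_1,\dots,h_{n_h})$, safety means

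$$u(t)\in\mathcal U,\qquad h(x(t))\le0,\qquad t\ge0. \tag{2}$$

The ROM consists of a locally Lipschitz vector field $R$, a $C^2$ lifting $\Phi:\mathbb R^r\to\mathbb R^N$, and a matrix $P\in\mathbb R^{r\times N}$, with

$$\dot z=R(z,u),\qquad P\Phi(\zeta)=\zeta\quad\text{for all }\zeta\in\mathbb R^r. \tag{3}$$

The controller receives $Px(t_k)$ at the times $t_k=k\delta$, where $\delta>0$.

The only results we quote are the basic existence and uniqueness theorems [12, Sec. I.5]. Let $I=[s_0,s_1]$.

- *Existence:* If $f:I\times\mathbb R^N\to\mathbb R^N$ is bounded, measurable in $t$, and continuous in $x$, then $\dot x=f(t,x)$ has a solution on $I$ for every initial value $x(s_0)$.
- *Uniqueness:* For given $u:I\to\mathcal U$, $d$, and $x(s_0)$, the FOM has at most one solution, because its right-hand side is locally Lipschitz in $x$, uniformly in $t$.

We also use a familiar observation (cf. [9, Lemma 4.1]). For absolutely continuous $w:I\to\mathbb R$,

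$$w(s_0)\le0\ \text{ and }\ \dot w\le0\text{ a.e. on }\{w>0\}\quad\Longrightarrow\quad w\le0\text{ on }I. \tag{4}$$

Indeed, if $w(t)>0$ and $s$ is the last zero of $w$ before $t$, then $w(t)=\int_s^t\dot w\le0$, a contradiction.

## III. Reduction-Error Certificates by Saturation

Section III-A recalls the two error components. Section III-B states the assumed bounds and proves that the radii enclose the errors.

### A. Error Components and Their Dynamics

The *tangential* and *transverse* errors of a state $x$ relative to $z$ are

$$e_\parallel:=Px-z,\qquad e_\perp:=x-\Phi(Px). \tag{5}$$

We write $e=(e_\parallel,e_\perp)$. From (3) and (5),

$$Pe_\perp=0,\qquad x=\Phi(z+e_\parallel)+e_\perp. \tag{6}$$

Put $Q(\zeta):=I_N-D\Phi(\zeta)P$. If $z$ solves the ROM, the chain rule gives

$$\dot e_\parallel=P\dot x-R(z,u),\qquad \dot e_\perp=Q(z+e_\parallel)\,\dot x \tag{7}$$

along *any* absolutely continuous curve $x$, whether or not it solves the FOM. Suppressing the arguments $(z,u)$, define the error drifts

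$$\begin{aligned}
g_\parallel(e_\parallel,e_\perp)&:=PF\big(\Phi(z+e_\parallel)+e_\perp,u\big)-R(z,u),\\
g_\perp(e_\parallel,e_\perp)&:=Q(z+e_\parallel)\,F\big(\Phi(z+e_\parallel)+e_\perp,u\big).
\end{aligned} \tag{8}$$

### B. Radii for the Error Norms

For $\rho=(\rho_\parallel,\rho_\perp)\ge0$, let

$$\mathcal E_\rho:=\{e:\ Pe_\perp=0,\ \|e_\parallel\|\le\rho_\parallel,\ \|e_\perp\|\le\rho_\perp\}.$$

Fix $\bar\rho>0$ and a compact set $\mathcal Z\subset\mathbb R^r$. The hypothesis [4, (11)] is that, for all $(z,u)\in\mathcal Z\times\mathcal U$ and $e\in\mathcal E_{\bar\rho}$,

$$\begin{aligned}
\langle e_\parallel,\,g_\parallel(e_\parallel,0)-g_\parallel(0,0)\rangle&\le\mu_\parallel\|e_\parallel\|^2,\\
\|g_\parallel(e_\parallel,e_\perp)-g_\parallel(e_\parallel,0)\|&\le\gamma_{\parallel\perp}\|e_\perp\|,\\
\|g_\parallel(0,0)\|+\|P\|\,\bar d&\le b_\parallel,
\end{aligned} \tag{9}$$

and

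$$\begin{aligned}
\langle e_\perp,\,g_\perp(e_\parallel,e_\perp)-g_\perp(e_\parallel,0)\rangle&\le\mu_\perp\|e_\perp\|^2,\\
\|g_\perp(e_\parallel,0)-g_\perp(0,0)\|&\le\gamma_{\perp\parallel}\|e_\parallel\|,\\
\|g_\perp(0,0)\|+\|Q(z+e_\parallel)\|\,\bar d&\le b_\perp.
\end{aligned} \tag{10}$$

The six coefficients are continuous functions of $(z,u)$. The rates $\mu_\parallel,\mu_\perp$ may have either sign, and the other four coefficients are nonnegative. The radii evolve by

$$\dot\rho=M(z,u)\rho+b(z,u),\qquad
M:=\begin{bmatrix}\mu_\parallel&\gamma_{\parallel\perp}\\ \gamma_{\perp\parallel}&\mu_\perp\end{bmatrix},\quad
b:=\begin{bmatrix}b_\parallel\\ b_\perp\end{bmatrix}. \tag{11}$$

**Theorem 1 (Error certificate).** *Assume (9) and (10). Let $(z,\rho,u)$ solve (3) and (11) on $I=[s_0,s_1]$, with $(z,u)\in\mathcal Z\times\mathcal U$ and $0\le\rho\le\bar\rho$. Let the error of $x_0$ relative to $z(s_0)$ lie in $\mathcal E_{\rho(s_0)}$. Then, for the input $u$ and every disturbance with $\|d\|\le\bar d$, the FOM has exactly one solution on $I$ with $x(s_0)=x_0$, and its error satisfies $e(t)\in\mathcal E_{\rho(t)}$ for all $t\in I$.*

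*Proof.* *Saturated model:* For $a\ge0$, let $\operatorname{sat}_a(v):=v$ if $\|v\|\le a$ and $\operatorname{sat}_a(v):=av/\|v\|$ otherwise. This map is continuous in $(a,v)$. For $t\in I$ and any $x\in\mathbb R^N$ with error $e$ relative to $z(t)$, put

$$\tilde e_\parallel:=\operatorname{sat}_{\rho_\parallel(t)}(e_\parallel),\qquad \tilde e_\perp:=\operatorname{sat}_{\rho_\perp(t)}(e_\perp).$$

Since $\tilde e_\perp$ is a multiple of $e_\perp\in\ker P$, we have $\tilde e\in\mathcal E_{\rho(t)}$. Thus (9) and (10) hold at $\tilde e$, wherever $x$ is. Consider

$$\dot x=F\big(\Phi(z+\tilde e_\parallel)+\tilde e_\perp,u\big)+d,\qquad x(s_0)=x_0. \tag{12}$$

The right-hand side is measurable in $t$ and continuous in $x$. It is bounded because $(z,u,\tilde e,d)$ ranges in a compact set. Hence (12) has a solution $x$ on $I$, whose errors we now estimate.

*Tangential error:* By (7), $\dot e_\parallel=g_\parallel(\tilde e_\parallel,\tilde e_\perp)+Pd$. Where $\|e_\parallel\|>\rho_\parallel$, we have $\tilde e_\parallel=\rho_\parallel n$ with $n:=e_\parallel/\|e_\parallel\|$, and a.e. on this set

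$$\begin{aligned}
\tfrac{\mathrm d}{\mathrm dt}\|e_\parallel\|
&=\langle n,\,g_\parallel(\tilde e_\parallel,0)-g_\parallel(0,0)\rangle
+\langle n,\,g_\parallel(\tilde e_\parallel,\tilde e_\perp)-g_\parallel(\tilde e_\parallel,0)\rangle
+\langle n,\,g_\parallel(0,0)+Pd\rangle\\
&\le\mu_\parallel\rho_\parallel+\gamma_{\parallel\perp}\rho_\perp+b_\parallel=\dot\rho_\parallel.
\end{aligned}$$

The three terms are bounded by the three lines of (9) at $\tilde e$. For the first, divide by $\rho_\parallel$ (the term vanishes if $\rho_\parallel=0$). For the other two, use Cauchy–Schwarz. Now (4) with $w=\|e_\parallel\|-\rho_\parallel$ gives $\|e_\parallel\|\le\rho_\parallel$, so $\tilde e_\parallel=e_\parallel$ on $I$.

*Transverse error:* Since $\tilde e_\parallel=e_\parallel$, (7) gives $\dot e_\perp=g_\perp(\tilde e_\parallel,\tilde e_\perp)+Q(z+\tilde e_\parallel)d$. Where $\|e_\perp\|>\rho_\perp$, we have $\tilde e_\perp=\rho_\perp n$ with $n:=e_\perp/\|e_\perp\|$. In the same way, the three lines of (10) give, a.e. on this set,

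$$\begin{aligned}
\tfrac{\mathrm d}{\mathrm dt}\|e_\perp\|
&=\langle n,\,g_\perp(\tilde e_\parallel,\tilde e_\perp)-g_\perp(\tilde e_\parallel,0)\rangle
+\langle n,\,g_\perp(\tilde e_\parallel,0)-g_\perp(0,0)\rangle
+\langle n,\,g_\perp(0,0)+Q(z+\tilde e_\parallel)d\rangle\\
&\le\mu_\perp\rho_\perp+\gamma_{\perp\parallel}\rho_\parallel+b_\perp=\dot\rho_\perp.
\end{aligned}$$

By (4), $\|e_\perp\|\le\rho_\perp$ on $I$.

*Return to the FOM:* We have shown that $e=\tilde e\in\mathcal E_\rho$ on $I$. By (6), equation (12) then reads $\dot x=F(x,u)+d$. So $x$ solves the FOM, and by uniqueness it is the only solution. ∎

**Corollary 2 (Bounds that depend on the radii).** *Let the coefficients depend on $(z,u,\rho)$, with the same sign conditions, and satisfy (9) and (10) on $\mathcal E_\rho$ for each $\rho\ge0$. Then Theorem 1 holds for every nonnegative solution of $\dot\rho=M(z,u,\rho)\rho+b(z,u,\rho)$ on $I$, with no upper limit $\bar\rho$. The coefficients need not be monotone or Lipschitz in $\rho$.*

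*Proof.* At time $t$, the proof above uses the bounds only at $\tilde e\in\mathcal E_{\rho(t)}$. The right-hand side of (12) is still bounded, since $\rho$ is continuous on $I$. ∎

**Remark 3 (Sign of the radii).** CoRE-MPC imposes $\rho\ge0$ as a constraint, so Theorem 5 does not depend on this remark. In [4, Thm. 1 and Cor. 2], only $\rho(s_0)\ge0$ is given, but nonnegativity on $I$ follows. There, $G(t,\rho):=M\rho+b$ is Lipschitz in $\rho$ on bounded sets, uniformly in $t$. Let $\rho^\pm:=\max(\pm\rho,0)$, and let $L$ be a Lipschitz constant on a set containing the values of $\rho$ and $\rho^+$. The sign conditions give $G_i(t,\rho^+)\ge0$ whenever $\rho_i<0$, so

$$\tfrac12\tfrac{\mathrm d}{\mathrm dt}\|\rho^-\|^2=-\langle\rho^-,G(t,\rho)\rangle\le\langle\rho^-,G(t,\rho^+)-G(t,\rho)\rangle\le L\|\rho^-\|^2.$$

Thus $\exp(-2Lt)\|\rho^-\|^2$ starts at zero and does not increase, and $\rho\ge0$. Theorem 1 and Corollary 2 therefore contain their counterparts in [4].

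## IV. CoRE-MPC: Closed-Loop Guarantees

We now recall the controller of [4] and derive its main theorem from Theorem 1.

*Constraint tightening:* Suppose that $c_j^\parallel(z),c_j^\perp(z)\ge0$ obey

$$\begin{aligned}
h_j(\Phi(z+e_\parallel))-h_j(\Phi(z))&\le c_j^\parallel(z)\|e_\parallel\|,\\
h_j(\Phi(z+e_\parallel)+e_\perp)-h_j(\Phi(z+e_\parallel))&\le c_j^\perp(z)\|e_\perp\|
\end{aligned} \tag{13}$$

for all $j$, $z\in\mathcal Z$, and $e\in\mathcal E_{\bar\rho}$. If the error of $x$ relative to $z\in\mathcal Z$ lies in $\mathcal E_\rho$ with $\rho\le\bar\rho$, then (6) and the sum of these inequalities yield

$$h_j(x)\le\widehat h_j(z,\rho):=h_j(\Phi(z))+c_j^\parallel(z)\rho_\parallel+c_j^\perp(z)\rho_\perp. \tag{14}$$

Fix a horizon $T\ge\delta$, nonnegative costs $\ell$ and $V_f$, and a terminal set $\mathcal X_f$. Given the measurement $Px(t_k)$ and a stored scalar $\sigma_k$, the problem at time $t_k$ is

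$$\begin{aligned}
\min_{z,\rho,u}\quad&\int_0^T\ell(z,u)\,\mathrm d\tau+V_f(z(T))&&\text{(15a)}\\
\text{s.t.}\quad&\dot z=R(z,u),\quad\dot\rho=M(z,u)\rho+b(z,u)\quad\text{on }[0,T],&&\text{(15b)}\\
&\|Px(t_k)-z(0)\|\le\rho_\parallel(0),\quad\rho_\perp(0)=\sigma_k,&&\text{(15c)}\\
&\widehat h(z,\rho)\le0,\quad(z,u)\in\mathcal Z\times\mathcal U,\quad0\le\rho<\bar\rho\quad\text{on }[0,T],&&\text{(15d)}\\
&(z(T),\rho(T))\in\mathcal X_f.&&\text{(15e)}
\end{aligned}$$

As in [4], the minimum is assumed to be attained whenever the problem is feasible.

**Algorithm 1** (online part of CoRE-MPC [4]). Given $\sigma_0$, for $k=0,1,\dots$:

1. Obtain $Px(t_k)$ and select a minimizer $(z_k,\rho_k,u_k)$ of (15).
2. Drive the FOM with $u(t_k+\tau)=u_k(\tau)$ for $0\le\tau<\delta$.
3. Store $\sigma_{k+1}:=\rho_{k,\perp}(\delta)$.

*Closed-loop guarantees:* The terminal conditions are those of [4].

**Assumption 4 (Terminal ingredients).** *The set $\mathcal X_f\subset\mathcal Z\times[0,\bar\rho)$ is closed, and $\widehat h\le0$ on it. It is positively invariant under a continuous law $\kappa_f:\mathcal X_f\to\mathcal U$: from each point of $\mathcal X_f$, the dynamics in (15b) with $u=\kappa_f(z,\rho)$ have a solution that stays in $\mathcal X_f$ for all future time.*

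**Theorem 5 (Full-order safety).** *Assume (9), (10), (13), and Assumption 4. Suppose that $\sigma_0\ge\|x(0)-\Phi(Px(0))\|$ and that (15) is feasible at $t_0=0$. Then, under Algorithm 1 and for every disturbance with $\|d\|\le\bar d$, problem (15) is feasible at each $t_k$, and the closed-loop FOM trajectory exists on $[0,\infty)$ and satisfies (2).*

*Proof.* We show by induction that the trajectory exists up to $t_k$, that (15) is feasible at $t_k$, and that $\|x(t_k)-\Phi(Px(t_k))\|\le\sigma_k$. For $k=0$ this is assumed. Suppose it holds for $k$.

*Constraint satisfaction:* By (15c) and the induction hypothesis, the error of $x(t_k)$ relative to $z_k(0)$ lies in $\mathcal E_{\rho_k(0)}$. By (15b) and (15d), Theorem 1 applies. It extends the trajectory to $t_{k+1}$ and places the error of $x(t_k+\tau)$ relative to $z_k(\tau)$ in $\mathcal E_{\rho_k(\tau)}$ for $0\le\tau\le\delta$. Hence (14) and (15d) give (2) on $[t_k,t_{k+1})$. At $\tau=\delta$ we obtain

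$$\|Px(t_{k+1})-z_k(\delta)\|\le\rho_{k,\parallel}(\delta),\qquad
\|x(t_{k+1})-\Phi(Px(t_{k+1}))\|\le\rho_{k,\perp}(\delta)=\sigma_{k+1}. \tag{16}$$

*Recursive feasibility:* Prolong the plan to $[0,T+\delta]$ with the terminal law. By (15e) and Assumption 4, the added piece stays in $\mathcal X_f$ and obeys the constraints in (15b) and (15d). The part of the plan on $[\delta,T+\delta]$, shifted to $[0,T]$, therefore satisfies (15b), (15d), and (15e). By (16), it also satisfies (15c) at $t_{k+1}$. Together with the second bound in (16), this closes the induction. ∎

The proof uses neither optimality nor the strictness of $\rho<\bar\rho$. Theorem 5 therefore remains true if step 1 selects any feasible plan, or if (15d) is relaxed to allow $\rho\le\bar\rho$.

## V. Comparison of the Proofs

Both proofs use the same splitting of the drift, the same tightening, and the same shifted plan. They differ in how they pass from the pointwise bounds (9) and (10) to a bound along trajectories, which is the analytic content of the theorem.

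| Task | Proof in [4] | Present proof |
|---|---|---|
| Differentiate the error norms | Dini derivatives, also at zero error | Ordinary derivatives, only at nonzero error |
| Resolve the two-way coupling | Quasimonotonicity and a vector comparison theorem | Saturated errors are within the radii by definition |
| Stay where the bounds are valid | Continuation, using $\rho<\bar\rho$ | The same fact, $\tilde e\in\mathcal E_\rho$ |
| Allow radius-dependent bounds | A second comparison argument, with monotone Lipschitz coefficients | No change to the proof |

The comparison theorem quoted in [4] has a proof of its own, classically through strict differential inequalities, perturbed systems, and convergence to a maximal solution. Replacing it by a direct Grönwall estimate would still leave the continuation step, because the differential inequality for the true errors is available only inside $\mathcal E_{\bar\rho}$.

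In exchange for these steps, we use the existence of a solution to (12) and uniqueness for the FOM. Both follow from the standing assumptions of [4]. The saturated model appears only in the proof, and the controller is unchanged.

## VI. Conclusion

We have proved the error certificate and the closed-loop theorem of CoRE-MPC under their original assumptions by saturating the errors inside the full-order vector field. In the saturated model, an error that exceeds its radius cannot grow faster than that radius, so it never exceeds it. The two-way coupled case can thus be handled one error at a time, like the one-way coupled case of [3]. As in [4], the guarantee is conditional on the bounds (9), (10), and (13), and we do not address how to certify them for large models.
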